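\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mfS}{\mathfrak{S}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{RQ}[prop]{Question}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\title{The price of a smaller bad set: Optimal numbers of invariant features for symmetric matrices and point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask how small the ``bad set'' of generically separating invariant features can be. On the $N=\binom{n+1}{2}$-dimensional space of symmetric matrices, Blum-Smith, Huang, Cuturi and Villar gave $N+1$ features, computable in $O(n^2\log n)$ operations, that identify a matrix up to conjugation by permutations unless it lies on a certain hypersurface. We prove that the least number of continuous features with a bad set of codimension at least $c$ is exactly $N+c-1$, for all large $n$ and every $c$ from $13$ to $N-O(n^{5/3})$. We then construct, for every $c\le n-1$, a family of $N+c$ such features that costs $O(n^2\log^2 n)$ operations in total. Reaching codimension $n^{1+\varepsilon}$ at polynomial cost is as hard as having no bad set at all. For point clouds in odd dimension $d\geq 3$, up to orthogonal transformations and permutations, we determine the optimal number of features to within one for all $c\le (n-d)/2$.
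\end{abstract}

\section{Introduction}\label{sec:intro}

Machine learning (ML) models for graphs and point clouds are often built in two stages. The first computes features that are invariant under the symmetries of the data, and the second applies an unconstrained network to them. Two inputs that receive the same features receive the same prediction, so one would like the features to separate orbits. For weighted graphs, however, separating all orbits includes the graph isomorphism problem, for which the best known algorithm is quasi-polynomial \cite{babai}.

Blum-Smith, Huang, Cuturi and Villar \cite{BHCV} avoid this difficulty by discarding a closed, measure zero set of ``bad'' inputs. They sort the diagonal entries of a symmetric matrix, sort the off-diagonal entries, and append one quadratic invariant. Their Galois theorem shows that these features separate orbits outside a bad set. They leave the nature of that set as an open problem.

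Sets of measure zero can differ greatly in their effect on a model. A trajectory of inputs, such as a moving molecule, can cross a hypersurface in a way that survives every small perturbation. By contrast, a generic family of inputs with fewer than $c$ parameters misses a semialgebraic set of codimension $c$. We therefore measure the bad set by its codimension, and ask what a given codimension costs, in features and in operations.

We now fix notation. Let $\cS(n)$ be the space of real symmetric $n\times n$ matrices, with $n\ge 3$, and let $N=\binom{n+1}{2}$ be its dimension. The group $G=\mfS_n$ acts by $\pi X=P_\pi XP_\pi^\top$. It is a subgroup of $\Gamma=\mfS_n\times\mfS_{n(n-1)/2}$, which permutes the diagonal and the off-diagonal entries independently. The two sorted lists above, which we call the \emph{sorted entries}, are $N$ continuous functions that determine the $\Gamma$-orbit.

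Dimension always means topological (covering) dimension, and a set of negative dimension is empty. For a closed invariant set $B$, we say that a map $f$ \emph{separates outside $B$} if, on the complement of $B$, it is defined, continuous and invariant, and takes distinct values on distinct orbits. Put
\[
m_n(c)=\min\{m:\ \text{some $f$ with values in $\RR^m$ separates outside some $B\subset\cS(n)$ with } \dim B\le N-c\}.
\]
Our lower bounds on $m_n(c)$ assume nothing else about $f$ or $B$. In our constructions, $f$ is continuous everywhere and $B$ is semialgebraic.

Our contributions are the following.
\begin{itemize}
\item We prove that $m_n(c)=N+c-1$ for all large $n$ and all $13\le c\le n^2/2-500n^{5/3}$ (Theorem~\ref{thm:main}). Over all but a vanishing fraction of the possible codimensions, each additional feature thus buys exactly one codimension. Some restriction on small $c$ is necessary, since $m_n(2)-N$ depends on the parity of $n$.
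\item For point clouds in odd dimension $d\ge3$ and $c\le(n-d)/2$, we prove the analogous formula to within one feature (Theorem~\ref{thm:clouds}). In $\RR^3$, the optimal number is $3n+c-4$ or $3n+c-3$.
\item We shrink the bad set of \cite{BHCV} from codimension $1$ to any codimension $c\le n-1$, using $c-1$ more features and one more logarithmic factor in the total cost (Theorem~\ref{thm:fast}).
\item We show that features of polynomial cost with a semialgebraic bad set of codimension $n^{1+\varepsilon}$ would yield features of polynomial cost that separate all weighted graphs (Proposition~\ref{prop:padding}).
\end{itemize}

\section{Related work}

\textbf{Generic and full separation.} The features of \cite{BHCV} adapt an idea of Thi\'ery \cite{thiery}. Dym and Gortler \cite{DG} showed that on a space of dimension $N$, generic separation is possible with $N+1$ invariants and full separation with $2N+1$. For finite groups the latter number was lowered to $2N$ in \cite{CIMP}, and \cite[Theorem~2.4]{BT} gives $2N-2$ for the action considered here. Between these extremes, a generic map to $\RR^{N+c}$ has a self-intersection set of codimension at least $c$; see Sauer, Yorke and Casdagli \cite{SYC}. We use that dimension count in the semialgebraic form of \cite{DG} (Lemma~\ref{lem:cut}). Our main theorem says that, in its range, one can improve on this count by one feature and no more.

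\textbf{Lower bounds on the number of invariants.} The only published lower bound on $m_n(c)$ that we know is $N$, from invariance of domain; see \cite[Appendix~C]{amir} and \cite[Corollary~4.4]{kubo}. Dufresne and Jeffries \cite{DJ} obtain much stronger bounds for polynomials that separate all orbits over an algebraically closed field. Their results do not cover real continuous features or allow a bad set. As they do, we localize at points with a well-chosen stabilizer.

\textbf{Topological obstructions.} Dual Stiefel--Whitney classes are a classical obstruction to embeddings \cite{MS,wu}. Non-embedding theorems have been applied to quantum tomography \cite{HMW}, and dual classes of permutation representations to $k$-regular maps \cite{CH,BLZ}. The polynomials $v_i$ in Section~\ref{sec:matrices} are M\`ui's invariants \cite{mui}. A non-embedding theorem needs a single nonzero class of high degree, but deleting a bad set can destroy such a class. An exact formula for $m_n(c)$ requires a nonzero class in each prescribed degree, and producing these is the main work of this paper.

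\textbf{Continuous treatment of ties.} Section~\ref{sec:fast} uses continuous weights to select the entries of a matrix that are nearly tied. This is related in spirit to weighted frames \cite{DLS}, which use continuous weights to repair discontinuous canonicalizations.

\section{An obstruction theorem for generically separating features}\label{sec:obstruction}

This section adapts the classical embedding obstruction to the presence of a bad set. Homology and cohomology have coefficients in $\FF_2$. For a smooth manifold $M$, write $w(M)$ for the total Stiefel--Whitney class of its tangent bundle, and $\bar w_k(M)$ for the degree $k$ part of $w(M)^{-1}$.

We use duality in the following form \cite[Section~6.9]{spanier}. If $A$ is closed in a $D$-manifold $M$, then $H_j(M,M\setminus A)$ is isomorphic to the compactly supported \v{C}ech cohomology $\check H_c^{D-j}(A)$. The latter vanishes in degrees above $\dim A$. Hence
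\begin{equation}\label{eq:duality}
\dim A\le D-c\quad\Longrightarrow\quad H_j(M,M\setminus A)=0\ \text{ for all } j<c.
\end{equation}

\begin{theorem}\label{thm:obstruction}
Let a finite group $E$ act orthogonally on a $D$-dimensional space $W$, and freely on an open invariant subset $U$. Suppose $\bar w_k(U/E)\ne0$. If a map $f$ with values in $\RR^m$ separates outside a set $B\subset W$ with $\dim B\le D-k-1$, then $m\ge D+k$.
\end{theorem}

\begin{proof}
Put $U'=U\setminus B$, $M=U/E$ and $M'=U'/E$. The closed set $M\setminus M'$ is locally homeomorphic to $B\cap U$, so it has dimension at most $D-k-1$. By \eqref{eq:duality}, $H_k(M')\to H_k(M)$ is surjective. Thus $H^k(M)\to H^k(M')$ is injective, and $\bar w_k(M')\neq0$.

For $x\in U'$, let $\epsilon(x)$ be one third of the smallest of the numbers $1$, $\operatorname{dist}(x,W\setminus U')$, and $\|x-\pi x\|$ for $\pi\in E\setminus\{1\}$. For each unit vector $u$, the points $x\pm\epsilon(x)u$ lie in distinct orbits in $U'$. Therefore
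\begin{equation}\label{eq:odd}
(x,u)\mapsto f(x+\epsilon(x)u)-f(x-\epsilon(x)u)
\end{equation}
defines a nowhere zero map on the unit tangent bundle of $M'$, odd in $u$. It induces a map from the projective tangent bundle $P$ of $M'$ to $\RR\mathrm{P}^{m-1}$, which pulls the degree one generator back to the tautological class $\omega\in H^1(P)$. So $\omega^m=0$.

The ring $H^*(P)$ is a free $H^*(M')$-module on $1,\omega,\dots,\omega^{D-1}$, with the relation $\sum_i w_i(M')\omega^{D-i}=0$. Let $s_j$ be the coefficient of $\omega^{D-1}$ in $\omega^{D-1+j}$. Then $s_0=1$ and $\sum_{i\le j}w_i(M')s_{j-i}=0$ for $j\ge1$, so $s_j=\bar w_j(M')$. Hence $\omega^{D-1+k}\ne0$, and $m\geq D+k$.
\end{proof}

\begin{rem}
The obstruction also applies to approximation with learned features. The class $\omega^{D-1+k}$ is already nonzero on a compact subset of $P$. There, \eqref{eq:odd} has a zero for every continuous invariant $f$ with fewer than $D+k$ components. So on some compact set disjoint from $B$, an orbit-separating target map cannot be uniformly approximated by models with a continuous invariant layer of width less than $D+k$.
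\end{rem}

For the upper bounds we use standard facts about semialgebraic sets \cite[Section~2.8]{BCR}: dimension does not increase under semialgebraic maps or closure, and $\dim(\overline Z\setminus Z)<\dim Z$ for nonempty $Z$. We also use the following known dimension count.

\begin{lemma}\label{lem:cut}
Let $F:Z\times\RR^L\to\RR$ be semialgebraic. Suppose that for each $\zeta\in Z$, the function $F(\zeta,\cdot)$ is real analytic and not identically zero. Then for almost all $\theta_1,\dots,\theta_s\in\RR^L$, the common zero set of the $F(\cdot,\theta_j)$ has dimension at most $\dim Z-s$.
\end{lemma}

\begin{proof}
The set of $(\zeta,\theta_1,\dots,\theta_s)$ with all $F(\zeta,\theta_j)=0$ has dimension at most $\dim Z+s(L-1)$. So its fiber over almost every point of $\RR^{sL}$ has dimension at most $\dim Z-s$.
\end{proof}

For a compact group acting linearly, let $\Phi$ be a finite list of generators of the ring of invariant polynomials; it separates all orbits. A \emph{generic invariant} is a function $\langle\theta,\Phi\rangle$ with $\theta$ generic. By the lemma, if $Z$ is a semialgebraic set of pairs of inequivalent points, then the pairs in $Z$ on which $s$ generic invariants agree form a set of dimension at most $\dim Z-s$.

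\section{The number of invariants on symmetric matrices}\label{sec:matrices}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\geq 3$.
\begin{enumerate}
\item[(a)] For $1\le c\le N$, we have $m_n(c)\le N+c-1$.
\item[(b)] If $n$ is sufficiently large and $13\le c\le n^2/2-500n^{5/3}$, then
\[
m_n(c)=N+c-1.
\]
When $4\nmid n$, the number $13$ can be replaced by $3$.
\item[(c)] We have $m_n(2)=N+1$ for even $n$, and $m_n(2)=N$ for odd $n$.
\end{enumerate}
\end{theorem}

For the lower bounds, we apply Theorem~\ref{thm:obstruction} near a matrix whose stabilizer is chosen according to $c$. The choice is recorded by a list of integers. A \emph{ladder} for $n$ consists of integers
\[
0\le y_1<y_2<\dots<y_r<y_{r+1}=n,\qquad k_1,\dots,k_r\ge0,
\]
with $y_i\equiv n \pmod{2^i}$ and $2^{i-1}\mid k_i$. Starting from $T_{r+1}=K_{r+1}=b_{r+1}=0$, define
\begin{equation}\label{eq:ladder}
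\begin{gathered}
T_i=\frac{n^2-y_i^2}{2},\qquad K_i=k_i+K_{i+1},\qquad b_i=\frac{b_{i+1}+T_i-T_{i+1}}2,\\
e_i=\frac{k_i}{2^{i-1}},\qquad p_i=\frac{T_i+K_{i+1}}{2^i}.
\end{gathered}
\end{equation}
Both $T_i$ and $K_{i+1}$ are divisible by $2^i$, so $p_i$ is a positive integer. We require, for $1\le i\le r$, that
\begin{itemize}
\item[(L1)] $k_i<b_i$;
\item[(L2)] the binary expansions of $e_i$ and $p_i-1$ have no digit $1$ in a common position.
\end{itemize}
We call $(y_i,k_i)$ the $i$th \emph{rung}, and $K_1=k_1+\dots+k_r$ the \emph{degree} of the ladder.

\begin{prop}\label{prop:ladder}
If there is a ladder for $n$ of degree $k$, then $m_n(k+1)\ge N+k$.
\end{prop}

\begin{prop}\label{prop:exist}
Let $k_0=12$ if $4\mid n$, and $k_0=2$ otherwise. For sufficiently large $n$, there is a ladder for $n$ of every degree $k$ with $k_0\le k\le n^2/2-500n^{5/3}$.
\end{prop}

These two propositions, with $k=c-1$, give the lower bound in (b). Proposition~\ref{prop:exist} is a statement of elementary number theory, and we defer it to the Appendix.

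\begin{rem}
Proposition~\ref{prop:ladder} also gives exact answers for small graphs. For $n=23$, take $(y_1,y_2)=(9,19)$ and $k_2=2$. Then $(b_1,b_2)=(91,42)$ and $(p_1-1,p_2-1)=(112,20)$, so every $0\le k_1\le15$ is allowed. Together with (a), this gives $m_{23}(c)=275+c$ for $3\le c\le18$.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
Let $E=\FF_2^r$, with coordinate functions $x_1,\dots,x_r$, and let $F_i$ be the span of $x_1,\dots,x_i$. We identify $\chi\in F_r$ with the real character $(-1)^\chi$. An \emph{orbit of type $i$} is a copy of $\FF_2^i$, on which $E$ acts by adding its first $i$ coordinates. Make $E$ a subgroup of $G$ by dividing the $n$ nodes into $y_1$ fixed points and $(y_{i+1}-y_i)/2^i$ orbits of type $i$, for $1\le i\le r$.

\emph{Step 1: $E$ is a stabilizer.} Let $X_0$ be constant on each $E$-orbit of unordered pairs of nodes, diagonal pairs included, with different values on different orbits. Suppose $\pi\in G$ fixes $X_0$. Then $\pi$ preserves each orbit of nodes and each orbit of pairs. Choose a node $o$ in an orbit $O$ of type $r$. After composing $\pi$ with an element of $E$, we may assume $\pi o=o$. For any other node $u$, some element of $E$ maps $\{o,u\}$ to $\{o,\pi u\}$. If $u\notin O$, that element fixes $o$, so it is trivial and $\pi u=u$. If $u\in O$, then $\pi u=u$ because translations of $\FF_2^r$ preserve the sum of a pair. So the stabilizer of $X_0$ is $E$.

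Consequently, two points of a small ball about $X_0$ are $G$-equivalent exactly when they are $E$-equivalent. This ball is $E$-equivariantly homeomorphic to $W=\cS(n)$. It is therefore enough to verify the hypothesis of Theorem~\ref{thm:obstruction} for $E$ acting on $W$.

\emph{Step 2: the representation.} If $\pi\in E$ fixes $\operatorname{fix}(\pi)$ nodes, then its trace on $W$ is $(\operatorname{fix}(\pi)^2+n)/2$, because $\pi^2=1$. So a nontrivial character occurs in $W$ half as often as in the permutation representation on ordered pairs of nodes. Exactly $y_{i+1}^2-y_i^2$ ordered pairs lie in orbits of type $i$, and such an orbit contains each character in $F_i$ once. Put
\[
a_i=\frac{T_i-T_{i+1}}{2^i},\qquad \mu_i=a_i+\dots+a_r .
\]
Then each $\chi\in F_i\setminus F_{i-1}$ has multiplicity $\mu_i$ in $W$. Let $W_i$ be the sum of the corresponding eigenspaces. By \eqref{eq:ladder}, its dimension is $2^{i-1}\mu_i=b_i$.

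Let $U\subset W$ consist of the vectors with a nonzero component in every $W_i$. An element of $E$ whose first nonzero coordinate is the $i$th acts as $-1$ on $W_i$. So $E$ acts freely on $U$.

\emph{Step 3: the cohomology ring.} We have $H^*(BE)=\FF_2[x_1,\dots,x_r]$. The top Stiefel--Whitney class of $W_i$ is $v_i^{\mu_i}$, where
\[
v_i=\prod_{\chi\in F_{i-1}}(x_i+\chi).
\]
This polynomial involves only $x_1,\dots,x_i$ and is monic in $x_i$, so $v_1^{\mu_1},\dots,v_r^{\mu_r}$ is a regular sequence. The set $U$ deformation retracts equivariantly to the product of the unit spheres of the $W_i$. Applying the Gysin sequence to these spheres one at a time gives
\[
H^*(U/E)=\FF_2[x_1,\dots,x_r]/(v_1^{\mu_1},\dots,v_r^{\mu_r}).
\]
In the lexicographic order with $x_r>\dots>x_1$, the relations have pairwise coprime leading terms $x_i^{b_i}$, so they form a Gr\"obner basis. The products $\prod v_i^{j_i}$ with all $j_i<\mu_i$ have distinct leading terms outside the initial ideal. They are therefore linearly independent in $H^*(U/E)$. All other monomials in the $v_i$ vanish there.

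\emph{Step 4: the dual classes.} The tangent bundle of $U/E$ is the bundle associated with $W$. Hence
\[
w(U/E)^{-1}=\prod_{i=1}^r\lambda_i^{-a_i},\qquad\text{where }\lambda_i=\prod_{\chi\in F_i}(1+\chi).
\]
Since $F_{i-1}$ is an $\FF_2$-vector space, the polynomial $z\mapsto\prod_{\chi\in F_{i-1}}(z+\chi)$ is additive. Evaluating it at $1+x_i$ gives $\lambda_i=\lambda_{i-1}(\lambda_{i-1}+v_i)$, with $\lambda_0=1$. So $\lambda_i$ is a polynomial in $v_1,\dots,v_i$, and as formal power series,
\[
\lambda_i^{-p}=\sum_{e\ge0}\binom{p-1+e}{e}v_i^e\,\lambda_{i-1}^{-2p-e}.
\]
By \eqref{eq:ladder}, $p_r=a_r$ and $p_{i}=a_{i}+2p_{i+1}+e_{i+1}$. Extracting the powers of $v_r,v_{r-1},\dots,v_1$ in turn, we find that the coefficient of $\prod v_i^{e_i}$ in $\prod\lambda_i^{-a_i}$ is
\[
\prod_{i=1}^r\binom{p_i-1+e_i}{e_i}.
\]
This is odd by (L2) and Lucas's theorem. By (L1), $e_i<\mu_i$ for all $i$. The monomial has degree $\sum k_i=k$, so Step 3 shows that $\bar w_k(U/E)\neq0$.
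\end{proof}

We turn to the upper bounds. The sorted entries and $c$ generic invariants already show that $m_n(c)\le N+c$. To save a feature, we store a coordinate that is fixed by the group as a small perturbation of another feature.

\begin{lemma}\label{lem:save}
Write $\cS(n)=W\oplus\RR^j$, where $W$ is $\Gamma$-stable and $\Gamma$ acts trivially on $\RR^j$. Let $\varphi:W\to\RR^p$ and $\psi:W\to\RR^j$ be continuous and $G$-invariant, and suppose $\varphi(x)=\varphi(x')$ implies $x'\in\Gamma x$. Put
\begin{align*}
Z&=\{(x,x'):\varphi(x)=\varphi(x'),\ x'\notin Gx\},\\
A&=\{x:\psi(x)=\psi(x')\text{ for some }x'\text{ with }(x,x')\in\overline Z\}.
\end{align*}
Then $A$ is closed, and some continuous map $\cS(n)\to\RR^{p+j}$ separates outside $A\times\RR^j$.
\end{lemma}

\begin{proof}
Define
\[
\epsilon(x)=\tfrac12\inf_{(a,a')\in Z}\big(\|x-a\|+\|\psi(a)-\psi(a')\|\big),
\]
or $\epsilon=1$ if $Z$ is empty. This function is continuous and invariant. Since $a'\in\Gamma a$, a sequence realizing the infimum has a convergent subsequence, so the zero set of $\epsilon$ is $A$. As $Z$ is symmetric, we have $\epsilon(x)+\epsilon(x')\le\|\psi(x)-\psi(x')\|$ for all $(x,x')\in Z$. Set
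\[
f(x,s)=\Big(\varphi(x),\ \psi(x)+\epsilon(x)\frac{s}{1+\|s\|}\Big).
\]
Suppose $f(x,s)=f(x',s')$ with $x,x'\notin A$. Then $\|\psi(x)-\psi(x')\|<\epsilon(x)+\epsilon(x')$, so $(x,x')\notin Z$, and thus $x'\in Gx$. It follows that $\psi(x)=\psi(x')$ and $\epsilon(x)=\epsilon(x')>0$, whence $s=s'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), let $W$ be the space of traceless matrices and $j=1$. On $W$, one of the sorted diagonal entries is determined by the others. Let $\varphi$ consist of the remaining $N-1$ sorted entries and $c-1$ generic invariants. The pairs in $W$ with equal sorted entries form a set of dimension $N-1$, so $\dim Z\le N-c$. Let $\psi$ be one more generic invariant. Then the pairs in $Z$ on which $\psi$ agrees form a set of dimension at most $N-c-1$, and the same bound holds for $\overline Z\setminus Z$. Hence $\dim(A\times\RR)\le N-c$, and Lemma~\ref{lem:save} supplies $N+c-1$ features. Together with Propositions~\ref{prop:ladder} and \ref{prop:exist}, this also proves (b).

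For (c) with $n$ even, take $r=1$, $y_1=n-2$ and $k_1=1$. Then $p_1=b_1=n-1$, so this is a ladder of degree $1$.

For $n$ odd, the bound $m_n(2)\geq N$ is invariance of domain. The matching construction is a form of Alexander's branched covering of the sphere \cite{alexander}. A transposition of nodes exchanges $n-1$ pairs among the $N$ entries, so $G$ lies in the subgroup $\Gamma^+\subset\Gamma$ of even permutations of the entries. Let $j=2$, and let $W$ consist of the matrices whose diagonal and off-diagonal entries each sum to zero. The $\Gamma$-orbit of $x\in W$ is determined by the gaps $t_1,\dots,t_{N-2}\ge0$ between consecutive terms of its two sorted lists. Put
\[
\varphi(x)=\big(t_2-t_1,\ \dots,\ t_{N-2}-t_1,\ \pm\min_i t_i\big)\in\RR^{N-2},
\]
where the sign is that of an element of $\Gamma$ that sorts $x$. The sign is locally constant where all gaps are positive, so $\varphi$ is continuous. If some gap is zero, then $\Gamma^+x=\Gamma x$. Thus the fibers of $\varphi$ are exactly the $\Gamma^+$-orbits.

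Let $\psi$ consist of two generic invariants. The pairs in $Z$ on which $\psi$ agrees form a set of dimension at most $N-4$. A pair in $\overline Z\setminus Z$ has the form $(x,\gamma x)$ with $\gamma\in\Gamma^+\setminus G$ and $\gamma x\in Gx$. Such an $x$ is fixed by a nontrivial even permutation, whose fixed space in $W$ has codimension at least $2$. So $\dim A\le N-4$, and Lemma~\ref{lem:save} gives $m_n(2)\le N$.
\end{proof}

\section{The number of invariants on point clouds}\label{sec:clouds}

Let $\mathrm O(d)\times\mfS_n$ act on $\RR^{d\times n}$ by $V\mapsto RVP_\pi^\top$. For $n\geq d$, the orbit space has dimension $D=nd-\binom d2$. Define $m_{d,n}(c)$ in the same way as $m_n(c)$, allowing bad sets of dimension at most $nd-c$. For comparison, the features of \cite[Section~6]{BHCV}, with the permutation-orbit separators of size $2nd$ proposed there, number $2nd+\binom{d+1}2$ and guarantee $c=1$.

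\begin{theorem}\label{thm:clouds}
Let $d\ge3$, and let $q$ be the largest power of $2$ dividing $d-2$. For $1\le c\le(n-d)/2$,
\[
D+c-q\le m_{d,n}(c)\le D+c.
\]
In particular, the two bounds differ by one when $d$ is odd.
\end{theorem}

\begin{proof}
The image of $\Phi$ is semialgebraic of dimension $D$. By Lemma~\ref{lem:cut}, the pairs of distinct points of this image on which $D+c$ generic linear forms agree make up a set of dimension at most $D-c$. Project this set to its first factor, take the preimage under $\Phi$, and let $B$ be the closure. Orbits have dimension at most $\binom d2$, so $\dim B\le nd-c$. This proves the upper bound.

For the lower bound, suppose $f$ separates outside $B$, with $\dim B\le nd-c$. Let $R$ be the reflection in a hyperplane $H$, and let $0\le\ell\le(n-d)/2$. Form a cloud $V_0$ from $\ell$ pairs $\{v,Rv\}$ off $H$ and $n-2\ell$ points spanning $H$. Choose all norms distinct, except within pairs. An orthogonal map preserving this cloud fixes $H$ pointwise. So the stabilizer $E$ of $V_0$ has order two, generated by $R$ together with the permutation that swaps each pair.

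The $(-1)$-eigenspace of this generator has dimension $\ell d+n-2\ell$ on $\RR^{d\times n}$. It has dimension $d-1$ on the tangent space to the orbit, which is $\mathfrak{so}(d)$ with $R$ acting by conjugation. On the $D$-dimensional normal space $W$, its dimension is therefore
\[
b=n-d+1+\ell(d-2).
\]
By the slice theorem \cite[Chapter~VI]{bredon}, a neighborhood of the orbit is $(\mathrm O(d)\times\mfS_n)\times_EW$, where $W$ is identified with a small normal ball at $V_0$. So $f$ separates $E$-orbits outside $B\cap W$, and $B$ contains a copy of $(B\cap W)\times[0,1]^{\binom d2}$. Multiplying a nonempty metric space by $[0,1]$ raises its dimension by one \cite{morita}. Hence $\dim(B\cap W)\le D-c$.

Let $U$ be the set of points of $W$ not fixed by $E$. Then $U/E\simeq\RR\mathrm P^{b-1}$ and $w(U/E)^{-1}=(1+x)^{-b}$, where $x$ is the degree one generator. Put $j=\lfloor(c-1)/q\rfloor$, so that $qj<b$. Since $(1+x)^q=1+x^q$, the coefficient of $x^{qj}$ is $\binom{\lfloor-b/q\rfloor}{j}$ modulo $2$. As $\ell$ increases by one, $\lfloor-b/q\rfloor$ decreases by the odd number $u=(d-2)/q$. The $j$th finite difference of this binomial coefficient with respect to $\ell$ is thus $(-u)^j$, which is odd. So the coefficient is odd for some $\ell\in\{0,\dots,j\}$. For that $\ell$, Theorem~\ref{thm:obstruction} shows that $f$ has at least $D+qj\ge D+c-q$ components.
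\end{proof}

\section{Reducing the cost of the invariants}\label{sec:fast}

The features in Theorem~\ref{thm:main}(a) come with no bound on their cost. We now show that, with one more feature, every codimension up to $n-1$ can be reached at nearly the cost of sorting the entries. We count exact arithmetic operations and comparisons on real numbers, and allow fixed real constants.

\begin{theorem}\label{thm:fast}
For $1\le c\le n-1$, there are continuous invariants $f_1^\star,\dots,f_c^\star:\cS(n)\to\RR$ which, together with the sorted entries, separate outside a semialgebraic set of dimension at most $N-c$. All $N+c$ features can be computed in a total of $O(n^2\log^2n)$ operations.
\end{theorem}

The difficulty is that $c$ separate sums over all entries would cost $cn^2$ operations. The construction avoids this with two ingredients. Below, an \emph{edge} is a pair $e=\{i,j\}$ with $i\neq j$, and $X_e=X_{ij}$.

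\begin{description}
\item[Sorted rows:] Let $S_i(X)\in\RR^n$ consist of $X_{ii}$ followed by the other entries of row $i$ in increasing order. Write $S_i(X;\xi)$ for the polynomial in $\xi$ with these coefficients. The sorted rows locate every edge whose value is unique, so only tied edges need further attention.
\item[Tie weights:] Put $\delta_e=\min_{e'\ne e}|X_e-X_{e'}|$. Let $\delta^*$ be the $(2c-1)$th smallest of these numbers, counted with multiplicity; note that $2c-1\le\binom n2$. Define
\[
\eta_e(X)=\max(0,\delta^*-\delta_e).
\]
These weights are continuous and equivariant, and at most $2c-2$ of them are nonzero. If $\delta^*>0$, then every tied edge has positive weight.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $\kappa_\alpha(u)=1/(1+(u-\alpha)^2)$. For $\theta=(\xi,\alpha,\beta,\rho,\sigma)\in\RR^5$, write $u_i=S_i(X;\xi)$ and define
\[
f_\theta(X)=\sum_i\kappa_\alpha(u_i)+\sum_{i\ne j}\eta_{ij}(X)\,(\rho+\sigma X_{ij})\,\kappa_\alpha(u_i)\,\kappa_\beta(u_j).
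\]
This function is continuous and semialgebraic, invariant in $X$, and analytic in $\theta$.

Let $B_0$ be the closed invariant set on which $\delta^*=0$ or two sorted rows coincide. If $\delta^*=0$, then at least $2c-1$ edges lie in classes of two or more edges with equal values. This imposes at least $c$ independent linear conditions. If $S_i=S_j$ with $i\neq j$, then $X_{ii}=X_{jj}$, and the $n-2$ entries $X_{il}$ with $l\ne i,j$ are a permutation of the entries $X_{jl}$. This imposes $n-1$ independent linear conditions. So $B_0$ is a finite union of subspaces of dimension at most $N-c$.

We claim that if $X,Y\notin B_0$ and $f_\theta(X)=f_\theta(Y)$ for all $\theta$, then $Y\in GX$. For distinct real $u$, the functions $\alpha\mapsto\kappa_\alpha(u)$ have distinct complex poles, so they are linearly independent. Taking $\rho=\sigma=0$, we see that the multisets $\{S_i(X;\xi)\}_i$ and $\{S_i(Y;\xi)\}_i$ agree for every $\xi$. A single permutation matches them for infinitely many $\xi$. After relabeling $Y$, we thus have $S_i(X)=S_i(Y)$ for all $i$.

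Now fix $\xi$ such that the $u_i$ are distinct. The products $\kappa_\alpha(u_i)\kappa_\beta(u_j)$ are then linearly independent functions of $(\alpha,\beta)$. Comparing the coefficients of $\rho$ and $\sigma$ gives
\[
\eta_e(X)=\eta_e(Y)\quad\text{and}\quad\eta_e(X)X_e=\eta_e(Y)Y_e
\]
for every edge $e$. So $X_e=Y_e$ whenever $\eta_e(X)>0$. If $\eta_e(X)=0$ for $e=\{i,j\}$, then $\delta_e\ge\delta^*>0$. The value $X_e$ then occurs off the diagonal in rows $i$ and $j$ of $X$ and in no other row. The same holds in $Y$, which has the same sorted rows. Hence $Y_{il}=X_e$ for some $l\neq i$. This entry also lies in row $l$, so $l=j$. The claim follows.

Apply Lemma~\ref{lem:cut} to $f_\theta(X)-f_\theta(Y)$ on the set
\[
Z=\{(X,Y):X,Y\notin B_0,\ Y\in\Gamma X\setminus GX\},
\]
which has dimension at most $N$. For almost all $\theta_1,\dots,\theta_c$, the set $Z'\subset Z$ of pairs on which all the functions $f_j^\star=f_{\theta_j}$ agree has dimension at most $N-c$. The bad set is the union of $B_0$ and the closure of the first projection of $Z'$.

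The sorted entries, sorted rows and tie weights cost $O(n^2\log n)$ operations. A polynomial of degree less than $n$ can be evaluated at $c\le n$ points in $O(n\log^2n)$ operations \cite[Chapter~10]{GG}. So the values $u_i$ for all $c$ parameters cost $O(n^2\log^2n)$. Each $f_j^\star$ is then a sum of $O(n)$ nonzero terms.
\end{proof}

We close with two limitations. The first shows that no construction that retains the sorted entries can match Theorem~\ref{thm:main}(a) for $c\le (n-1)/2$.

\begin{prop}\label{prop:sorted}
Let $1\le c\le(n-1)/2$. If the sorted entries and $s$ further features separate outside a set $B$ of dimension at most $N-c$, then $s\ge c$. In particular, for $n\ge5$, every measure zero bad set for the $N+1$ features of \cite{BHCV} has codimension exactly one.
\end{prop}

\begin{proof}
Let $\tau\in\Gamma$ be a product of $c$ disjoint transpositions of edges, so that $\tau-1$ has rank $c$ on $\cS(n)$. A matrix fixed by some $\pi\in G\setminus\{1\}$ has two equal sorted rows, so $\pi-1$ has rank at least $n-1\geq 2c$. Thus $\pi-\tau$ has rank at least $c$ for every $\pi\in G$. The closed set
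\[
B'=B\cup\tau B\cup\{X:\tau X\in GX\}
\]
therefore has dimension at most $N-c$. By \eqref{eq:duality}, its complement $U$ has no reduced homology in degrees up to $c-2$. The involution $\tau$ acts freely on $U$. By the Gysin sequence, the class $\omega$ of the double cover $U\to U/\tau$ satisfies $\omega^{c-1}\neq0$. If $f^\star$ denotes the $s$ further features, then $X\mapsto f^\star(X)-f^\star(\tau X)$ is odd under $\tau$ and nowhere zero on $U$. So $\omega^s=0$, and $s\geq c$. For the last assertion, take $c=2$.
\end{proof}

The second limitation concerns codimensions much larger than $n$.

\begin{prop}\label{prop:padding}
Let $1\le t<n$, and suppose $f$ separates outside a semialgebraic set $B\subset\cS(n)$ with $\dim B<N-tn$. Then there is a matrix $Y\in\cS(n-t)$ such that $A\mapsto f(A\oplus Y)$ is continuous and invariant on $\cS(t)$ and separates all $\mfS_t$-orbits.
\end{prop}

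\begin{proof}
The set of $Y$ such that $A\oplus Y\in B$ for some $A$ has dimension at most $\dim B<N-tn\le\dim\cS(n-t)$. Choose $Y$ outside this set. Then $f(A\oplus Y)=f(A'\oplus Y)$ exactly when the weighted graphs $A\oplus Y$ and $A'\oplus Y$ are isomorphic. Comparing their multisets of connected components shows that this happens exactly when $A$ and $A'$ are isomorphic.
\end{proof}

Take $t$ of order $n^\varepsilon$. Features of polynomial cost with a semialgebraic bad set of codimension $n^{1+\varepsilon}$ would then give, in the same model of computation, features of polynomial cost that separate all weighted graphs.

\section{Discussion}

The features of \cite{BHCV} are within one of the fewest possible, but their bad set is much larger than their cost requires. With $n-2$ more features and one more logarithmic factor in time, its codimension rises from $1$ to $n-1$. For large $n$, Theorem~\ref{thm:main} shows that at most one of the resulting features could be spared, even with unlimited computation. Proposition~\ref{prop:padding} shows that raising the exponent of $n$ in the codimension would remove the computational benefit of allowing a bad set. That proposition is a reduction, and we prove no unconditional lower bound on running time.

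Several cases remain open. We have not determined $m_n(c)$ for the last $O(n^{5/3})$ values of $c$, or for $3\le c\le12$ when $4\mid n$. For point clouds, our bounds leave a gap of $q$ features and stop at $c=(n-d)/2$. On the practical side, the cost in Theorem~\ref{thm:fast} refers to exact arithmetic, and we make no claim about numerical stability. Finally, we do not know how to evaluate the function $\epsilon$ of Lemma~\ref{lem:save} efficiently.

\begin{RQ}
For $c\le n-1$, can a bad set of codimension at least $c$ be achieved by $N+c-1$ continuous features computable in $n^2(\log n)^{O(1)}$ operations?
\end{RQ}

\appendix
\section{Appendix}

We prove Proposition~\ref{prop:exist}. Conditions (L1) and (L2) for rung $i$ involve only the rungs $j\ge i$, so we build the ladder from the top down. There are three stages:
\begin{itemize}
\item The rungs $i\ge5$ bring the degree within $O(n^{5/3})$ of $k$.
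\item Rungs $4$ and $3$ reduce the remainder to $O(\sqrt{y_5})$.
\item Rungs $2$ and $1$ absorb the remainder exactly, by solving quadratic congruences.
\end{itemize}
Write $T(y)=(n^2-y^2)/2$. We use two observations repeatedly.

\begin{description}
\item[Digits:] Let $2^i\le g\le Q$, with $g$ and $Q$ powers of $2$. Suppose $T_i+K_{i+1}$ is congruent modulo $2Q$ to a number in $(0,g]$. Then (L2) holds whenever $k_i$ is a multiple of $g$ in $[0,Q)$. Indeed, the residue of $2^i(p_i-1)$ modulo $2Q$ lies in $[0,g)$, while $2^ie_i=2k_i$ is a multiple of $g$ less than $2Q$.
\item[Spacing:] Suppose $(\tau,\tau+g]\subset T([0,y])$ and $g\ge2^iy$. Then this interval contains $T(y')$ for some integer $y'\in[0,y]$ with $y'\equiv n\pmod{2^i}$. Indeed, $|T'|\le y$ on $[0,y]$, so the preimage is a half-open interval of length at least $2^i$.
\end{description}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
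Let $\beta$ be the power of $2$ in $[4n^{5/3},8n^{5/3})$, and let $t=\lfloor k/\beta\rfloor$. The hypothesis on $k$ gives
\begin{equation}\label{eq:budget}
(t+62)\beta\le n^2/2.
\end{equation}

\emph{The rungs $i\ge5$.} We choose these so that
\begin{equation}\label{eq:stage1}
k_0\le k-K_5<2\beta,\qquad 32\mid K_5,\qquad T_5\le(t+2)\beta.
\end{equation}
If $t=0$, take $r=4$. Then $y_5=n$ and $K_5=T_5=0$, so \eqref{eq:stage1} holds.

If $t\geq1$, write $t=\sum_{j=0}^Jd_j2^j$ with every digit $d_j\in\{1,2\}$, as is possible for any positive integer. Listing $2^j\beta$ exactly $d_j$ times gives powers of two
\[
\beta=\beta_5\le\beta_6\le\dots\le\beta_r,\qquad\beta_{i+1}\le2\beta_i,\qquad\sum_{i\geq5}\beta_i=t\beta.
\]
Since $t\ge2^{J+1}-1$ and $r-4\le2(J+1)$, we have $2^r\le16(t+1)^2$. Let $g_i$ be the power of $2$ in $[2^in,2^{i+1}n)$. By \eqref{eq:budget},
\[
\sum_{i=5}^rg_i<2^{r+2}n\le64(t+1)^2n\le16n^5/\beta^2<\beta.
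\]
Put
\[
k_i=\beta_i-g_i,\qquad\tau_i=2\beta_i+\sum_{j>i}(\beta_j+g_j).
\]
For $i<r$ we have $\tau_i-\tau_{i+1}=2\beta_i-\beta_{i+1}+g_{i+1}\geq g_{i+1}$. Hence $\tau_i+g_i\le\tau_5+g_5\le(t+2)\beta\le n^2/2$ for all $i\geq5$. By the spacing observation with $y=n$, we may choose $y_i\equiv n\pmod{2^i}$ with $T_i\in(\tau_i,\tau_i+g_i]$.

Then $T_r>2\beta_r$, and $T_i-T_{i+1}>2\beta_i-\beta_{i+1}\geq0$ for $i<r$. So the $y_i$ increase strictly, and downward induction in \eqref{eq:ladder} gives $b_i>\beta_i$. This proves (L1). The number $\tau_i+K_{i+1}=2\sum_{j\ge i}\beta_j$ is divisible by $2\beta_i$, so the digit observation with $Q=\beta_i$ and $g=g_i$ gives (L2). Finally, $k-K_5=(k-t\beta)+\sum g_i$, and \eqref{eq:stage1} follows.

\emph{Room for the remaining rungs.} Put $y=y_5$. By \eqref{eq:budget} and \eqref{eq:stage1}, $y^2\ge120\beta$. In particular, $y$ is large when $n$ is. For $i\le4$, we will choose $y_i$ in the interval
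\[
I_i=\Big[\frac{2i}{10}\,y,\ \frac{2i+1}{10}\,y\Big].
\]
Then the $y_i$ increase, and $b_i\ge(y_{i+1}^2-y_i^2)/4\ge7y^2/400>2\beta$. The remaining $k_i$ will sum to $k-K_5<2\beta$, so (L1) holds automatically.

\emph{Rung $4$.} Let $g$ be the power of $2$ in $[16y,32y)$. For large $n$, we have $g\le2\beta$. The interval $T(I_4)$ has length $17y^2/200>10\beta$, so it contains an interval $(\tau,\tau+g]$ with $4\beta\mid\tau+K_5$. The spacing observation gives $y_4\in I_4$, congruent to $n$ modulo $16$, with $T_4$ in that interval. Let $k_4$ be the largest multiple of $g$ not exceeding $k-K_5-k_0$. The digit observation with $Q=2\beta$ gives (L2), and now $0\le k-K_4-k_0<g$.

\emph{Rung $3$.} Let $\sigma$ be the least power of $2$ with $\sigma^2\ge4g$, and put $g'=1024\sigma$. Both are $O(\sqrt y)$, so $g'\le g$ for large $n$. Choose $z\equiv n\pmod8$ with $1000\le z<1008$. For every integer $w$, we have $z+\sigma w\equiv n\pmod 8$ and
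\[
T(z+\sigma w)\equiv T(z)-\sigma zw\pmod{2g}.
\]
As $z+\sigma w$ ranges over $I_3$, the right side runs through an arithmetic progression with step $\sigma z\le g'$. For large $n$, its span is at least $1000(y/10-2\sigma)>2g+g'$. So for some $y_3=z+\sigma w\in I_3$, the number $T_3+K_4$ is congruent modulo $2g$ to a number in $(0,g']$. Let $k_3$ be the largest multiple of $g'$ not exceeding $k-K_4-k_0$. The digit observation, with $(g',g)$ in place of $(g,Q)$, gives (L2).

\emph{Rungs $2$ and $1$.} Put $R=k-K_3$ and $Q=2g'$. Then $k_0\le R<Q$ and $32\mid K_3$. Writing $y_2=n-4\ell$ and $y_1=n-2h$, we have
\[
p_2=\ell(n-2\ell)+K_3/4,\qquad p_1=h(n-h)+e_2+K_3/2.
\]
Since $Q=O(\sqrt y)$, we may prescribe $\ell$ and $h$ arbitrarily modulo $Q$ while keeping $y_2\in I_2$ and $y_1\in I_1$. It remains to arrange (L2) with $2e_2+e_1=R$. We use two standard consequences of Hensel's lemma. For odd $\nu$, the polynomial $x(\nu-x)$ takes every even value modulo $Q$. Also, every integer congruent to $1$ modulo $8$ is a square modulo $Q$.

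\begin{enumerate}
\item Suppose $n$ is odd. Take $\ell$ odd, so that $p_2-1$ is even, and let $e_2=1$. Choose $h$ with $h(n-h)\equiv-K_3/2\pmod Q$. Then $Q\mid p_1-1$, and we may take $e_1=R-2$.

\item Suppose $n=2\nu$ with $\nu$ odd. Choose $\ell$ with $\ell(\nu-\ell)\equiv2-K_3/8\pmod Q$. Then $p_2-1\equiv3\pmod Q$, so we may take $e_2=4\lfloor R/8\rfloor$. Choose $h$ with $(\nu-h)^2\equiv e_2\pmod8$, which is possible because $4\mid e_2$. Then
\[
p_1=\nu^2-(\nu-h)^2+e_2+K_3/2\equiv1\pmod8,
\]
and we may take $e_1=R-2e_2\in\{0,\dots,7\}$.

\item Suppose $n=2\nu$ with $\nu$ even. Take $\ell$ odd, so that $p_2-1\equiv n-3\pmod8$. If $8\mid n$, this residue is $5$, and we take $e_2=2$. Otherwise it is $1$, and we take $e_2=6$. In both cases (L2) holds for rung $2$, and
\[
\nu^2+e_2+K_3/2-1\equiv1\pmod8.
\]
Choose $h$ so that $(\nu-h)^2$ is congruent to this number modulo $Q$. Then $Q\mid p_1-1$, and we may take $e_1=R-2e_2$, which is nonnegative because $R\ge12$.
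\end{enumerate}
In every case we obtain a ladder of degree $K_3+R=k$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alexander} J.~W. Alexander. Note on Riemann spaces. \emph{Bull. Amer. Math. Soc.} 26, 1920.
\bibitem{amir} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.
\bibitem{babai} L.~Babai. Graph isomorphism in quasipolynomial time. \emph{STOC}, 2016.
\bibitem{BT} R.~Balan and E.~Tsoukanis. $G$-invariant representations using coorbits: Injectivity properties. arXiv:2310.16365.
\bibitem{BLZ} P.~V.~M. Blagojevi\'c, W.~L\"uck, and G.~M. Ziegler. On highly regular embeddings. \emph{Trans. Amer. Math. Soc.} 368, 2016.
\bibitem{BHCV} B.~Blum-Smith, N.~Huang, M.~Cuturi, and S.~Villar. A Galois theorem for machine learning: Functions on symmetric matrices and point clouds via lightweight invariant features. arXiv:2405.08097.
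\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bredon} G.~E. Bredon. \emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.
\bibitem{CIMP} J.~Cahill, J.~W. Iverson, D.~G. Mixon, and D.~Packer. Group-invariant max filtering. arXiv:2205.14039.
\bibitem{CH} F.~R. Cohen and D.~Handel. $k$-regular embeddings of the plane. \emph{Proc. Amer. Math. Soc.} 72, 1978.
\bibitem{DJ} E.~Dufresne and J.~Jeffries. Separating invariants and local cohomology. \emph{Adv. Math.} 270, 2015.
\bibitem{DG} N.~Dym and S.~J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{DLS} N.~Dym, H.~Lawrence, and J.~W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem{GG} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.
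\bibitem{HMW} T.~Heinosaari, L.~Mazzarella, and M.~M. Wolf. Quantum tomography under prior information. \emph{Comm. Math. Phys.} 318, 2013.
\bibitem{kubo} S.~Kubo. The basic tropical polynomials generate the semifield of $r$-symmetric tropical rational functions. arXiv:2608.06857.
\bibitem{MS} J.~W. Milnor and J.~D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.
\bibitem{morita} K.~Morita. On the dimension of product spaces. \emph{Amer. J. Math.} 75, 1953.
\bibitem{mui} H.~M\`ui. Modular invariant theory and cohomology algebras of symmetric groups. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 22, 1975.
\bibitem{SYC} T.~Sauer, J.~A. Yorke, and M.~Casdagli. Embedology. \emph{J. Stat. Phys.} 65, 1991.
\bibitem{spanier} E.~H. Spanier. \emph{Algebraic Topology}. McGraw-Hill, 1966.
\bibitem{thiery} N.~M. Thi\'ery. Algebraic invariants of graphs; a study based on computer exploration. arXiv:0812.3082.
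\bibitem{wu} W.-T. Wu. \emph{A Theory of Imbedding, Immersion, and Isotopy of Polytopes in a Euclidean Space}. Science Press, 1965.
\end{thebibliography}

\end{document}
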